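# Long-Run Analysis of SGD for Learning Two Layer Neural Networks from Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

The squared loss of a two layer ReLU network has spurious local minima, and gradient descent can stop at them. We study what plain stochastic gradient descent (SGD) does in the long run when the data are bounded, the labels are noisy, and no noise is injected. For every smooth data distribution, SGD with a constant step size has a unique stationary law and converges to it. If the labels lie within a fixed distance of a teacher network whose weights lie in a half-space, this law concentrates on the global minimizers as the step size tends to zero. With step sizes of order $1/\log t$, the averaged iterates converge almost surely to a global minimizer, and this order cannot be improved in general. The student is no wider than the teacher, and its initial neurons only have to be distinct and nonzero.

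**Key words:** Stochastic gradient descent, Input distribution, Neural network, Ergodicity, Annealing

## Contents

1. Introduction
2. In case of constant step size
3. Generalization for decreasing step size
4. Conclusion

Bibliography

5. Appendix

# Chapter 1. Introduction

Neural networks are trained by SGD on losses that are far from convex, and it is often said that the randomness of the samples carries SGD out of bad local minima. For an actual network this is hard to justify. One sample moves all active neurons by the same vector, so the noise is highly degenerate. With bounded data, no single step is long enough to jump to another basin. Can such noise really find the global minimum?

Park [14], following Du et al. [5], studied a ReLU network with average pooling and replaced the Gaussian assumption by a smoothness condition on the input distribution. That analysis uses the population gradient, exact labels and a restricted initialization. Safran and Shamir [15] showed that the same model has spurious local minima even for Gaussian inputs, so the population gradient cannot succeed from every start. Huang et al. [9] described families of these minima and observed online SGD being trapped by them. Positive results use a special initialization (Zhong et al. [19]), an infinitely wide student (Chizat and Bach [3]), or only two neurons (Li et al. [11]).

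Another line of work treats SGD as a Markov chain. Dieuleveut et al. [4] proved ergodicity for strongly convex losses. Yu et al. [18] and Bianchi et al. [2] treated non-convex losses under nondegeneracy assumptions on the noise or the transition kernel. Shirokoff and Zaleski [16] showed that, in general, SGD can have several stationary laws. Azizian et al. [1] described the long-run distribution for smooth losses with nondegenerate noise, where the favoured points need not be global minimizers. Global convergence is known when Gaussian noise is injected (Gelfand and Mitter [7]), and in a model with unbounded noise that vanishes at the optimum (Wojtowytsch [17]). Lugosi and Nualart [12] left convergence from an arbitrary initialization open for a continuous-time model.

In this paper we work with the true sampling noise of Park's network. We prove that SGD forgets its initialization for every smooth data distribution. For labels near a teacher, we prove that it selects the global minimum. The labels need not be realizable, and their allowed distance from the teacher does not shrink with the step size. The comparison of entry and exit costs comes from Freidlin and Wentzell [6], the logarithmic schedule from simulated annealing [8], and the use of control arguments for Markov chains from [13]. The new work is to show that the degenerate steps of SGD provide the control that these methods require.

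In **Chapter 2** we introduce the network and treat constant step sizes. In **Chapter 3** we pass to decreasing step sizes. **Chapter 4** concludes, and the longer proofs are in **Chapter 5**.

# Chapter 2. In case of constant step size

The input is a unit vector $z\in\mathbb R^d$ with label $y$. The weights are $W=(w_1,\dots,w_n)$ with $w_i\in\mathbb R^d$, and $\sigma(x)=\max(x,0)$. The network and its loss are

$$f(W,z)=\sum_{i=1}^n\sigma(w_i\cdot z),\qquad L(W)=\tfrac12\,\mathbb E\,(f(W,z)-y)^2. \tag{2.1}$$

We omit the pooling factor $1/n$, which only rescales the labels and the step size.

The *pattern* of $z$ is the set $A(z)=\{i:w_i\cdot z>0\}$ of active neurons. We write $1_A\otimes v$ for the array with $v$ in the positions $i\in A$ and $0$ elsewhere. With independent samples $(z_t,y_t)$, SGD is

$$W_{t+1}=W_t-s_t\,1_{A(z_t)}\otimes z_t,\qquad s_t=\eta_t\,(f(W_t,z_t)-y_t). \tag{2.2}$$

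All norms are Euclidean, and $|v\wedge w|$ is the area spanned by $v$ and $w$.

**Assumption 2.1.** *We have $d\ge6$ and $n\ge2$. The pair $(z,y)$ has a continuous, compactly supported density $p$ on $S^{d-1}\times\mathbb R$. The density of $z$ with respect to the uniform distribution lies in $[1/\beta,\beta]$.*

The number $\beta$ measures the smoothness of the input distribution. It bounds the probability that two neurons disagree in terms of their angle, as in [14, Theorem 3.5].

**Definition 2.2.** *Let $\mathcal X$ be the set of $W$ whose neurons are nonzero and pairwise distinct. The separation of $W$ is $\mu(W)=\min_{i<j}|w_i\wedge w_j|$.*

Under (2.2), equal neurons stay equal and zero neurons stay zero. So we must start in $\mathcal X$, and then SGD remains in $\mathcal X$ almost surely.

**Theorem 2.3.** *Under Assumption 2.1, let $\eta_t=\eta\in(0,1/n]$. Then SGD has a unique stationary law $\pi_\eta$ on $\mathcal X$. For every $W_0\in\mathcal X$, the law of $W_t$ converges to $\pi_\eta$ in total variation.*

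*Proof.* See Section 5.2. □

No teacher is involved in this theorem. To locate $\pi_\eta$, we now introduce one.

**Definition 2.4.** *A teacher is an array $W^*=(u_1,\dots,u_n)$ of pairwise non-parallel vectors in an open half-space through the origin. Put $f_*=f(W^*,\cdot)$. The labels are $\varepsilon$-close if $|y-f_*(z)|\le\varepsilon$ almost surely. Let $\mathcal T$ be the set of permutations of $W^*$, and let $\mathcal M$ be the set of global minimizers of $L$.*

Every linearly independent array is a teacher, and $n>d$ is also allowed. The error $y-f_*(z)$ may be biased, so $\mathcal M$ can differ from $\mathcal T$.

The next theorem is the central estimate. It says that the cost of reaching the teacher stays bounded however small the label noise is.

**Theorem 2.5.** *Fix a teacher and $\beta,R,\delta>0$. There are $C_0,\varepsilon_1,\eta_1>0$ with the following property. Let Assumption 2.1 hold with $\varepsilon_1$-close labels, and let all step sizes lie in $[\eta/2,\eta]$ for some $\eta\le\eta_1$. If $|W_0|\le R$ and $\mu(W_0)\ge e^{-1/\eta}$, then*

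$$\mathbb P\big(\operatorname{dist}(W_t,\mathcal T)<\delta\ \text{ for some } t\le C_0/\eta\big)\ \ge\ e^{-C_0/\eta}. \tag{2.3}$$

*Proof.* See Section 5.3. □

The cost of leaving the teacher grows without bound as $\varepsilon\to0$. Comparing the two costs gives the following.

**Theorem 2.6.** *Fix a teacher and $\beta$. There are $\varepsilon_0,C>0$ such that the following holds under Assumption 2.1 with $\varepsilon_0$-close labels.*

*(a) For all sufficiently small $\eta$,*

$$\mathbb E_{\pi_\eta}\operatorname{dist}(W,\mathcal M)^2\le C\eta,\qquad \mathbb E_{\pi_\eta}L(W)\le\min L+C\eta. \tag{2.4}$$

*(b) There are times $t_\eta\le e^{C/\eta}$ such that, for every $W_0\in\mathcal X$, $\operatorname{dist}(W_{t_\eta},\mathcal M)\to0$ in probability as $\eta\to0$.*

*Proof.* See Section 5.5. □

# Chapter 3. Generalization for decreasing step size

With noisy labels, a constant step leaves an error. Since $\varepsilon_0$ does not depend on $\eta$, we can remove this error by lowering the step slowly.

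**Theorem 3.1.** *Fix a teacher and $\beta$. For every sufficiently large $a$ there is $\varepsilon_0>0$ with the following property. Let Assumption 2.1 hold with $\varepsilon_0$-close labels, let $W_0\in\mathcal X$, and let*

$$\eta_t=\min\{1/n,\ a/\log(t+2)\}. \tag{3.1}$$

*Then there is a random $W_\infty\in\mathcal M$ such that $W_t\to W_\infty$ in probability and*

$$\frac1T\sum_{t<T}W_t\to W_\infty\quad\text{almost surely}.$$

*If $\mathbb E[y\mid z]=f_*(z)$, then $W_\infty$ is a permutation of the teacher.*

*Proof.* See Section 5.5. □

It remains to ask whether such slow schedules are necessary. Let $L_0(W)=\frac12\mathbb E(f(W,z)-f_*(z))^2$ be the noiseless loss.

**Theorem 3.2.** *Let $W^\circ\in\mathcal X$ be a local minimum of $L_0$ with positive loss and positive definite Hessian. There is $c>0$ such that, for $c$-close labels, $|W_0-W^\circ|\le c$ and nonincreasing steps $\eta_t\le c$,*

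$$\mathbb P\big(L(W_t)\ge\min L+c\ \text{ for all }t\le T\big)\ \ge\ \frac34-\sum_{t<T}e^{-c/\eta_t}.$$

*Proof.* Put $D=W-W^\circ$. On a small ball $|D|\le\delta$, the loss $L_0$ is bounded away from zero and $\langle\nabla L_0,D\rangle\ge2c_0|D|^2$ for some $c_0>0$. Also $|\nabla L-\nabla L_0|\le\sqrt n\,\varepsilon$ and $\min L\le\varepsilon^2/2$. So for small $\varepsilon$, the excess loss is bounded away from zero on the ball, and $\langle\nabla L,D\rangle\ge c_0|D|^2$ for $\delta/4\le|D|\le\delta$. The stochastic gradient is bounded on the ball. Apply Lemma 5.6 with $\rho=\delta/4$. □

Safran and Shamir [15, Example 1] give such a minimum for $n=d=6$, an orthonormal teacher and Gaussian inputs. The uniform distribution on the sphere gives the same $L_0$ up to a constant factor. In this example a constant step needs $e^{\Omega(1/\eta)}$ iterations from an open set of initializations. From the same set, every nonincreasing schedule with $\eta_t\le a'/\log(t+2)$ and $a'$ small fails with probability at least $1/2$. So the orders in Theorems 2.6(b) and 3.1 are optimal.

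# Chapter 4. Conclusion

We have shown that the sampling noise of SGD is enough for global optimization of a two layer ReLU network. For any smooth data, SGD has one stationary law. For labels near a teacher, this law concentrates on the global minimizers, and a logarithmic schedule finds one of them exactly.

These are long-run results. The constants $C_0$ and $\varepsilon_0$ come from a compactness argument, and we have no explicit bounds on them in terms of $n$ and $d$. For future work, it would be useful to find such bounds, to remove the half-space condition, and to allow biases and a trained second layer. We also do not know which minimum SGD selects when the labels are far from every teacher.

# Chapter 5. Appendix

A superscript $+$ denotes a quantity after one step. The positive constants $c,C$ may change from line to line and never depend on the step size.

## 5.1 Neurons stay bounded and apart

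**Lemma 5.1.** *Let Assumption 2.1 hold, but require only $d\ge3$. Let $|y|\le Y$ and $W_0\in\mathcal X$, and let the steps be nonincreasing and at most $1/n$.*

*(a) For a step of size $\eta$, with constants depending only on $d,n,\beta,Y$,*

$$\mathbb E|W^+|^2-|W|^2\le-c\eta\,(|W|^2-R_0^2).$$

*For small $\eta$, the function $\Phi=(|W|^2-R_0^2)_+^2$ satisfies $\mathbb E\Phi^+\le(1-c\eta)\Phi+C\eta^2$.*

*(b) For $0<\lambda<1$, with constants depending on the data distribution,*

$$\frac1T\sum_{t<T}\mathbb P(\mu(W_t)<\lambda)\le C\eta_T^{-3}\lambda^{1/8}+\frac{C(W_0)}{T\eta_T}.$$

*Proof.* (a) Since $\eta n\le1$,

$$X:=|W^+|^2-|W|^2=-2sf+s^2|A|\le\eta\,(y^2-f^2).$$

Also $\mathbb Ef^2\ge\sum_i\mathbb E\sigma(w_i\cdot z)^2\ge c|W|^2$. This gives the first claim. The second follows from $(b+X)_+^2\le b_+^2+2b_+X+X^2$ and $|X|\le C\eta(1+|W|^2)$.

(b) Write $\eta=\eta_T$. Given the past and $z$, the scalar $s$ has density at most $C/\eta$. Each neuron is active with probability at least $q=1/(2\beta)$.

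Fix $i\ne j$. Put $\Delta=w_i-w_j$, let $\theta$ be the angle between $w_i$ and $w_j$, and let $\mathcal W$ be the wedge of inputs that activate exactly one of them. For every unit vector $x$,

$$\mathbb E|z\wedge x|^{-1}\le C,\qquad \mathbb P(\mathcal W)\ge c\theta,\qquad \mathbb E\big[|z\wedge x|^{-1/2};\mathcal W\big]\le C\theta. \tag{5.1}$$

The last bound holds because $\mathcal W$ is swept out by rotating a great $(d-2)$-sphere through the angle $\theta$, and the integral over each such sphere is bounded.

*Small neurons.* If $w_i$ is active, then $|w_i^+|<\sqrt\lambda$ confines $s$ to an interval of length $2\sqrt\lambda$. So the probability $a_t$ that $|w_i|<\sqrt\lambda$ at time $t$ satisfies

$$a_{t+1}\le(1-q)a_t+C\sqrt\lambda/\eta. \tag{5.2}$$

*Small differences.* The vector $\Delta$ changes only on $\mathcal W$, and then by $\pm sz$. Integrating over $s$ bounds the conditional mean of $|\Delta\pm sz|^{-3/2}$ by $C\eta^{-1}|z\wedge\Delta|^{-1/2}$. With $H=\theta|\Delta|^{-3/2}$, (5.1) gives

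$$\mathbb E|\Delta^+|^{-3/2}-|\Delta|^{-3/2}\le-cH+C\eta^{-1}\theta|\Delta|^{-1/2}\le-\tfrac c2H+C\eta^{-3/2}.$$

Hence $\sum_{t\le T}\mathbb EH_t\le CT\eta^{-3/2}+C(W_0)$. Next we claim that

$$J:=\frac{|\Delta|^{-1/2}}{1+|W|^2}\le\frac C\eta\,(H+\mathbb EH^+).$$

This is immediate if $\theta\ge\pi/2$. Otherwise both neurons are active with probability at least $q/2$. On that event $\Delta$ is unchanged and $w_i\wedge w_j$ changes by $\pm s\,z\wedge\Delta$. By the density bound and (5.1), with probability at least $q/4$ both are active and $|w_i^+\wedge w_j^+|\ge c\eta|\Delta|$. Then $\theta^+\ge c\eta|\Delta|/(1+|W|^2)$, which proves the claim.

Splitting according to whether $|W|>\lambda^{-1/16}$, Markov's inequality gives

$$\mathbb P(|\Delta|<\sqrt\lambda)\le\lambda^{1/8}\big(\mathbb E|W|^2+2\,\mathbb EJ\big). \tag{5.3}$$

*Small areas.* If $w_i$ or $w_j$ is active, then $w_i\wedge w_j$ changes by $\pm s\,z\wedge x$ with $x\in\{w_i,w_j,\Delta\}$. So the probability $b_t$ that $|w_i\wedge w_j|<\lambda$ at time $t$ satisfies

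$$b_{t+1}\le(1-q)b_t+\mathbb P\big(\min(|w_i|,|w_j|,|\Delta|)<\sqrt\lambda\big)+C\sqrt\lambda/\eta.$$

Sum over $t$ and over pairs. The result follows from (5.2), (5.3), the bounds on $H$ and $J$, and $\mathbb E|W_t|^2\le R_0^2+(1-c\eta)^t|W_0|^2$. □

The sets $\{|W|\le R,\ \mu(W)\ge\lambda\}$ are compact subsets of $\mathcal X$. For a constant step, Lemma 5.1 shows that they carry nearly all of the time-averaged law when $R$ is large and $\lambda$ is small. In particular, almost surely one of them is visited infinitely often.

## 5.2 Proof of Theorem 2.3

Let $P$ be the transition kernel. Call a step $W\mapsto W-s\,1_{A(z)}\otimes z$ *admissible* if

$$s\ne0,\qquad w_i\cdot z\ne0\ \text{ for all } i,\qquad p\big(z,f(W,z)-s/\eta\big)>0.$$

This is an open condition on $(W,z,s)$. Call a path of admissible steps *spanning* if the indicator vectors of its patterns span $\mathbb R^n$.

Near such a path, the vectors $g_t=s_tz_t$ have a joint density bounded below. The endpoint $W-\sum_t1_{A_t}\otimes g_t$ is a surjective affine function of these vectors. So a spanning path of length $T$ from $W$ to $W'$ gives

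$$P^T(\widetilde W,\cdot)\ge c\,\mathrm{Leb}\quad\text{on a ball around }W',\quad\text{for all }\widetilde W\text{ near }W. \tag{5.4}$$

The next lemma uses the recurrent motion of SGD inside a subspace to control the weights orthogonal to it.

**Lemma 5.2.** *Let $E$ be a subspace of dimension at least $3$, and let $V_0\in E^n\cap\mathcal X$. There is a sequence $V_1,V_2,\ldots$ in $E^n$ with the following property. For all $Q,Q'\in(E^\perp)^n$ and all sufficiently large $T$, there is a spanning path of length $T$ from $V_0+Q$ to $V_T+Q'$.*

*Proof.* Run an auxiliary SGD in $E$ from $V_0$, with the density $p$ restricted to inputs in $E$ and normalized. Lemma 5.1 applies to it. By compactness there is $V^\circ$ with $\mu(V^\circ)>0$ such that each of its neighborhoods is visited infinitely often with positive probability.

The neurons of $V^\circ$ have distinct hyperplanes. Crossing one hyperplane at a generic point changes only one entry of the pattern. So there are finitely many admissible steps $(z_k,s_k)$ at $V^\circ$, with $z_k\in E$, whose patterns $A_k$ span $\mathbb R^n$.

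Choose compact neighborhoods $O_k$ of $(V^\circ,z_k,s_k)$ that consist of admissible steps in $E$ with pattern $A_k$. By the conditional Borel–Cantelli lemma, some trajectory $(V_t)$ of admissible steps uses every $O_k$ infinitely often. Fix this trajectory. Its steps remain admissible after any $E^\perp$-components are added to the weights.

Write $Q-Q'=\sum_k1_{A_k}\otimes q_k$ with $q_k\in E^\perp$. For each $k$, replace $sz$ by $sz+q_k/N$ at $N$ of the steps in $O_k$. The $E$-components still follow $(V_t)$ exactly. The $E^\perp$-components go from $Q$ to $Q'$ within a bounded set that does not depend on $N$. By compactness and openness, for large $N$ all the modified steps are admissible and keep their patterns. □

Now take $W,\widetilde W\in\mathcal X$. Choose a generic subspace $E$ of dimension $3$, so that both projections lie in $\mathcal X$. By Lemma 5.2, paths of equal length bring both $E^\perp$-components to one point of $(E^\perp)^n\cap\mathcal X$. Since $\dim E^\perp\ge3$, we can apply the lemma again with $E$ and $E^\perp$ exchanged, and make the $E$-components equal too. The two spanning paths end at the same point at the same time. By (5.4), $P^T(W,\cdot)$ and $P^T(\widetilde W,\cdot)$ both dominate a multiple of Lebesgue measure on one ball.

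The kernel is Feller on $\mathcal X$, because the step is continuous at a given state for almost every sample. Its time averages are tight by Lemma 5.1, so a stationary law $\pi_\eta$ exists.

We use the following form of Doob's theorem [10]. *Suppose that $\pi$ is stationary and that, for all $x,x'$, there is $T$ such that $P^T(x,\cdot)$ and $P^T(x',\cdot)$ are not mutually singular. Then $P^t(x,\cdot)\to\pi$ in total variation for $\pi$-almost every $x$.*

Let $\mathcal C$ be the set of starting points for which this convergence holds. Since $\pi_\eta(\mathcal C)=1$, there is $x_0$ with $P^t(x_0,\mathcal C)=1$ for all $t$. Pair any $W$ with $x_0$ in the construction above. By (5.4), the probability of reaching $\mathcal C$ is bounded below near $W$, and hence on compact sets. Almost surely some compact set is visited infinitely often, so $\mathcal C$ is reached almost surely. Thus convergence holds from every $W_0\in\mathcal X$, which also gives uniqueness. □

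## 5.3 Proof of Theorem 2.5

Write $r(z)=f(W,z)-f_*(z)$. We first note that $r\equiv0$ only on $\mathcal T$. Indeed, comparing the jumps of the gradients across hyperplanes gives $w_i=\pm u_i$ after a permutation. Since $\sigma(-x)=\sigma(x)-x$, the $u_i$ with a minus sign must sum to zero. The half-space condition rules this out.

Suppose that the theorem is false. Then for each $m$ there is a run that satisfies the hypotheses with $\varepsilon,\eta\le1/m$, but comes within $\delta$ of $\mathcal T$ in $m/\eta$ steps with probability less than $e^{-m/\eta}$. We suppress the index $m$.

Fix a free ultrafilter on the indices. Call a set $O$ *cheap* if there is $C$ such that, for all $m$ in some member of the ultrafilter,

$$\mathbb P\big(W_t\in O\text{ and }\mu(W_t)\ge e^{-C/\eta}\text{ for some }t\le C/\eta\big)\ge e^{-C/\eta}.$$

Let $S$ be the closed set of points all of whose neighborhoods are cheap. If a finite union is cheap, so is one of its members. Hence every cheap compact set meets $S$. In particular $S\ne\emptyset$, while $S\cap\mathcal T=\emptyset$. We will derive a contradiction.

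**Lemma 5.3.** *Let $W\in S$.*

*(a) If $r(z)>0$, then $W-h\,1_{A(z)}\otimes z\in S$ for small $h>0$.*

*(b) If $r(z)<0$, then for small $h>0$ some point of $S$ equals $W+h\,1_{A(z)}\otimes z$, except that the neurons with $w_i\cdot z=0$ may move by at most $h$.*

*(c) Suppose that $w_i=0$ and that $r$ takes a negative value in every open hemisphere. Then $S$ has points arbitrarily near $W$ whose $i$-th neuron is nonzero.*

*(d) Suppose that $r(z)<0$, that $G=\{i:w_i\cdot z=0\}$ has at least two elements, and that some unit vector $\omega\perp z$ has $w_i\cdot\omega>0$ for all $i\in G$. Then $W+1_{A(z)\cup\{i\}}\otimes v\in S$ for some $i\in G$ and some arbitrarily small $v\ne0$ with direction arbitrarily near $z$.*

*Proof.* In each case we wait until SGD enters a small neighborhood of $W$ with separation at least $e^{-C/\eta}$. We then require the next inputs to fall in prescribed sets until $\sum|s_t|$ reaches a small number $h$. On these sets $r$ is bounded away from zero. Since $\varepsilon\to0$, each $s_t$ has the sign of $r$ and size comparable to $\eta$, so this takes $O(1/\eta)$ steps. If the prescribed inputs have total probability $e^{-O(1/\eta)}$ and the separation stays above $e^{-O(1/\eta)}$, then the set of endpoints is cheap. Shrinking the neighborhood gives the asserted points of $S$.

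A step does not change the neurons modulo $z_t$. Therefore

$$|w_i^+\wedge w_j^+|\ge|w_i\wedge w_j|\,\operatorname{dist}\big(z_t,\operatorname{span}(w_i,w_j)\big).$$

We always discard the inputs within a small fixed distance of these planes. This removes at most half of each prescribed set below. The separation then loses at most a constant factor per step, as required.

For (a) and (b), use a cap of radius $\gamma$ around $z$, and let $\gamma\to0$ at the end. Neurons with $w_i\cdot z\ne0$ keep their activation. This proves (b). In (a), consider a neuron with $w_i\cdot z=0$. Each step that moves it lowers $w_i\cdot z$ by at least $s_t/2$, and it is inactive on the cap once $w_i\cdot z<-C\gamma$. So its total displacement vanishes in the limit.

For (c), compactness gives finitely many small caps on which $r\le-c$, such that every nonzero vector is active on all of one cap. Use the cap that suits the actual $i$-th neuron, which is nonzero because $\mu>0$. Each step adds a positive multiple of a vector in the cap. So the neuron stays active and reaches norm at least $h/2$.

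For (d), write the inputs near $z$ as positive multiples of $x-\lambda\omega$, where $x$ is a unit vector in $\omega^\perp$. An actual neuron $j\in G$ is active exactly when

$$\lambda<\lambda_j(x):=\frac{w_j\cdot x}{w_j\cdot\omega}.$$

Let $\mu_0$ be the separation at the entrance time. The linear forms $\lambda_j$ differ pairwise by at least $c\mu_0$ in norm. Hence, within distance $\gamma$ of $z$, there is a cap of values of $x$ on which one form $\lambda_i$ exceeds all the others by $c\mu_0$. The radius of this cap and the constant $c$ depend on $\gamma$ but not on $\eta$.

At the $t$-th step after entrance, require $x$ to lie in this cap and

$$0<\lambda-\max_{j\in G\setminus\{i\}}\lambda_j(x)<c\,(\mu_0+t\eta).$$

These inputs activate $i$ and no other member of $G$. Indeed, each such step leaves the other forms unchanged and raises $\lambda_i$ on the cap by at least $c\eta$, because $\lambda$ and $\lambda_i$ are $O(\gamma+h)$. By Stirling's formula, the total probability is at least

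$$\prod_{0\le t\le C/\eta}c\,(\mu_0+t\eta)\ \ge\ e^{-C'/\eta}.$$

All neurons in $A(z)\cup\{i\}$ receive the same displacement, whose direction is within $O(\gamma+h)$ of $z$. There are finitely many choices of $i$, so one of them gives a cheap set. □

We call (a) or (b) a *move at $z$*. Since $S$ is closed, a move can be continued as long as $r(z)$ keeps its sign, and we may pass to limits of moves. The rest of the proof is deterministic.

**Lemma 5.4.** *Some point of $S$ has no zero neuron.*

*Proof.* Let $W\in S$ be nearest to $W^*$. We have $\sum_{i\in A(z)}(w_i-u_i)\cdot z\ge r(z)$, so a move at an input with $r(z)>0$ would decrease the distance. Thus $r\le0$, and $r\not\equiv0$.

The property that $r$ is negative somewhere in every open hemisphere is open in $W$. If it holds, we apply Lemma 5.3(c) repeatedly.

Otherwise $r=0$ on a hemisphere $\{\omega\cdot z>0\}$. Since $r(z)-r(-z)$ is linear and $r$ is continuous, $r(z)=-\alpha\,\sigma(-\omega\cdot z)$ for some $\alpha>0$. Every teacher hyperplane other than $\omega^\perp$ is then a student hyperplane. So at most one neuron is zero, and some $w_l$ is not parallel to $\omega$. Choose generic $z,z'$ with

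$$\omega\cdot z<0<\omega\cdot z',\qquad w_l\cdot z>0,\qquad w_l\cdot z'>0,\qquad z\cdot z'<0.$$

Make a small move at $z$. If no zero neuron remains, we are done. Otherwise the new residual is negative at $z'$. Hemispheres with pole near $\omega$ contain $z'$. All other hemispheres contain points where the old residual was at most $-c$, and there it is still negative. So Lemma 5.3(c) applies. □

**Reduction to a plane.** Start from the point given by Lemma 5.4. Choose generic orthonormal vectors $e_0,e_1$ with $u_j\cdot e_0<0$ for all $j$. Put $E=\operatorname{span}(e_0,e_1)$ and $z(\phi)=e_0\cos\phi+e_1\sin\phi$.

A neuron with nonzero projection on $E$ satisfies $w\cdot z(\phi)=\ell\sin(\phi-\psi)$ with $\ell>0$. We call $\ell$ its *length* and $\psi$ its *knot*. After relabeling, the teacher's knots satisfy

$$0=\tau_0<\tau_1<\dots<\tau_n<\tau_{n+1}=\pi.$$

Since $f_*(e_0)=0$, a move at $e_0$ can be continued until no neuron is active there. It preserves the nonzero numbers $w_i\cdot e_1$. So we reach a state in which all lengths are positive and all knots lie in $[0,\pi]$. We say that such a state is at *level $0$*.

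Such a state is at *level $j\ge1$* if, in addition, $r(z(\phi))=0$ on $[0,\bar\phi]$ for some $\bar\phi>\tau_j$. The neurons with knot at most $\tau_j$ then occupy exactly the knots $\tau_1,\dots,\tau_j$, and they reproduce the first $j$ teacher neurons on $E$. We call them *frozen* and the others *free*. At level $0$ all neurons are free. A state at level $j$ is *lean* if exactly $j$ neurons are frozen. It is *clear* if every free knot exceeds $\tau_{j+1}$.

**Restoring the frozen neurons.** Each move used below translates all frozen neurons by one small vector, with $E$-component $v$. Pick two inputs $z',z''$ just after $\tau_j$ at which only the frozen neurons are active. There $r$ is a positive multiple of $v\cdot z'$ and $v\cdot z''$, respectively. Moving at one of these inputs until $r=0$ projects $v$ orthogonally to that input. Alternating between them, as in Kaczmarz's method, drives $v$ to zero and does not move the free neurons.

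We do this after every small move. Thus we may treat the projections of the frozen neurons as fixed.

**Step A. From level $j<n$ we can reach a clear state at level $j$ or a state at level $j+1$.**

For $\tau_j<\phi\le\tau_{j+1}$, the residual at $z(\phi)$ is positive as long as a free neuron is active there. So a move at $z(\phi)$ carries each free knot $\psi<\phi$ to $\phi$, and multiplies the length by $\cos(\phi-\psi)$. Increase $\phi$ to $\tau_{j+1}$ in increments smaller than $\pi/2$, so that no length vanishes.

Let $G$ be the set of neurons now at $\tau_{j+1}$. If $G$ is empty, the state is clear. Otherwise compare their total length with the length of $u_{j+1}$, and take a small $\gamma>0$.

- If the lengths are equal, the state is at level $j+1$.
- If the total is larger, then $r>0$ at $z(\tau_{j+1}+\gamma)$. A small move there increases the knots of $G$, and the state becomes clear.
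- If the total is smaller, then $r<0$ there. Move by $h$ at this input, and then move at $z(\tau_{j+1})$ until the knots are back at $\tau_{j+1}$. Each length in $G$ grows by $h\sin\gamma$. Repeating this, we reach equality.

**Step B. From a lean state at level $j<n$ we can reach level $n$ or a lean clear state at level $j$.**

Repeat Step A. We reach level $n$, or a clear state at some level $l$ with $j\le l<n$. The first $j$ knots still carry one neuron each. If $l=j$, we are done.

Suppose that $l>j$. Then $r=0$ on the arc $[0,\tau_{l+1}]$, and $r<0$ at some $\phi$ just after $\tau_{l+1}$. Treat only the first $j$ neurons as frozen, and move by a small $h$ at $z(\phi)$. The neurons at $\tau_{j+1}$ receive the displacement $hz(\phi)$.

If $z(\phi)\cdot z(\tau_{j+1})<0$, their knots increase. Otherwise fix $\phi'\in(\tau_{j+1},\tau_{j+2})$. The residual at $z(\phi')$ is now positive, and we move there until it vanishes. The net displacement of these neurons is

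$$h\sin(\phi-\phi')\,z(\phi'+\pi/2).$$

Its inner product with $z(\tau_{j+1})$ is negative, so again their knots increase. The other free knots stay above $\tau_{j+1}$, and the state is lean and clear at level $j$.

**Step C. From a lean clear state at level $j<n$ we can reach a lean state at level $j+1$.**

Let $\psi>\tau_{j+1}$ be the smallest free knot. Then $r(z(\psi))<0$. If several neurons share this knot, apply Lemma 5.3(d) with $\omega=z(\psi+\pi/2)$. So we may assume that a single free neuron $w$ has the smallest knot.

Moves at inputs just after this knot affect no other free neuron. In the limit of small moves at inputs approaching the knot, they rotate $w$ at constant length and decrease its knot. This is possible as long as the knot exceeds $\tau_{j+1}$, so we can bring it to $\tau_{j+1}$.

If $w$ is now shorter than $u_{j+1}$, we lengthen it as in Step A. If it is longer, a small move just after $\tau_{j+1}$ shortens it and increases its knot, and we rotate it back. The set of lengths obtained in $S$ in this way is closed, so we reach the length of $u_{j+1}$. The other free neurons have not moved. Thus the state is lean at level $j+1$.

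**Leaving the plane.** By Steps B and C we reach level $n$. After permuting the teacher, $S$ therefore contains a point with the same projection on $E$ as $W^*$. Among all such points of $S$, take one nearest to $W^*$.

Suppose that $v=\sum_{i\le j}(w_i-u_i)\ne0$ for some $j$. Then $v\in E^\perp$. Consider the input proportional to $z(\phi)+\gamma v$, with $\phi\in(\tau_j,\tau_{j+1})$ and $\gamma>0$ small. Both student and teacher have pattern $\{1,\dots,j\}$ there, and $r>0$. Make a small move and restore the $E$-components as above. This subtracts a small positive multiple of $v$ from each of $w_1,\dots,w_j$, which decreases $|W-W^*|$.

So all these partial sums vanish, and $W=W^*$. This contradicts $S\cap\mathcal T=\emptyset$. □

## 5.4 Estimates near a minimum

**Lemma 5.5.** *There is $\delta>0$, depending only on the teacher and $\beta$, such that the following holds for small $\varepsilon$. On the ball of radius $\delta$ around each point of $\mathcal T$, the loss $L$ is strongly convex with Lipschitz gradient, with constants depending only on the teacher and $\beta$. The set $\mathcal M$ consists of one point in each ball, at distance $O(\varepsilon)$ from the center.*

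*Proof.* Let $A_*(z)$ be the teacher's pattern, and put

$$\mathbf B=\mathbb E\big[(1_{A_*}\otimes z)(1_{A_*}\otimes z)^\top\big].$$

Up to normalization, this is the matrix $\mathbf B_{0,0,0}$ of [14] at the teacher. If $\sum_{i\in A_*(z)}v_i\cdot z=0$ almost everywhere, comparing the two sides of each teacher hyperplane gives $v_i=0$. So $\mathbf B\succeq cI$.

For $W,W'$ within $\delta$ of $W^*$, with patterns $A,A'$,

$$\nabla L(W)-\nabla L(W')=\mathbb E\big[(f(W,z)-f(W',z))\,1_A\otimes z\big]+\mathbb E\big[(f(W',z)-y)(1_A-1_{A'})\otimes z\big].$$

We have $A=A'=A_*$ except with probability $O(\delta)$, and $A\ne A'$ with probability $O(|W-W'|)$. So the right side equals

$$\mathbf B(W-W')+O\big((\delta+\varepsilon)|W-W'|\big).$$

This proves the first claim. Since $|\nabla L(W^*)|\le\sqrt n\,\varepsilon$, the minimizer in the ball is within $O(\varepsilon)$ of its center. The minimum values in the different balls agree by symmetry. Outside the balls, $L_0\ge c$ by coercivity and because $L_0$ vanishes only on $\mathcal T$. So there $L>\varepsilon^2/2\ge L(W^*)$ for small $\varepsilon$. □

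**Lemma 5.6.** *Let $D=W-W^\circ$ and $0<\rho\le\delta/4$. Suppose that the stochastic gradient $g$ satisfies $|g|\le K(|D|+\rho)$ for $|D|\le\delta$, and $\mathbb E\langle g,D\rangle\ge c_0|D|^2$ for $\rho\le|D|\le\delta$. There is $\kappa=\kappa(K,c_0)>0$ such that, for nonincreasing steps at most $\kappa$ and $|D_{t_0}|\le\delta/2$,*

$$\mathbb P\big(|D_t|\ge\delta\text{ for some }t\in[t_0,t_1]\big)\le2^{-\kappa/\eta_{t_0}}+\sum_{t_0\le t<t_1}\big(3\rho^2/\delta^2\big)^{\kappa/\eta_t}.$$

*Proof.* Put $\Psi=(|D|^2+\rho^2)/\delta^2$, and stop when $\Psi\ge1$. Write $\Psi^+=(1+X)\Psi$. Then $|X|\le CK\eta_t$.

If $|D|\ge\rho$, then $\mathbb EX\le-c_0\eta_t/2$. So for small $\kappa$,

$$\mathbb E(1+X)^{\kappa/\eta_t}\le1-c_0\kappa/2+CK^2\kappa^2\le1.$$

If $|D|<\rho$, then $\Psi^+\le3\rho^2/\delta^2$. The exponents $\kappa/\eta_t$ do not decrease. Hence the mean of $\min(\Psi_t,1)^{\kappa/\eta_t}$ grows by at most $(3\rho^2/\delta^2)^{\kappa/\eta_t}$ at step $t$. This quantity starts below $2^{-\kappa/\eta_{t_0}}$ and equals $1$ after stopping. □

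## 5.5 Proofs of Theorems 2.6 and 3.1

Take $\delta$ from Lemma 5.5, small compared with the distances between points of $\mathcal T$. Let $\mathcal B$ and $\mathcal B'$ be the unions of the balls of radius $\delta$ and $\delta/2$ around $\mathcal T$. Take $R_0$ from Lemma 5.1(a) with $Y=\max f_*+1$, and put $R=R_0+1$. Let $C_0$ be given by Theorem 2.5 for $R$ and $\delta/2$. These constants depend only on the teacher and $\beta$.

In each ball, with $D$ measured from its center,

$$|g|\le n(|D|+\varepsilon),\qquad \langle\nabla L,D\rangle\ge c|D|^2-\sqrt n\,\varepsilon|D|.$$

So Lemma 5.6 applies with $\rho=C\varepsilon$ and with $\kappa$ independent of $\varepsilon$. Given any $M$, we can therefore choose $\varepsilon_0\le\min(\varepsilon_1,1)$ such that, for small steps and $W_{t_0}\in\mathcal B'$,

$$\mathbb P(\text{SGD leaves its ball during }[t_0,t_1])\le2^{-\kappa/\eta_{t_0}}+\sum_{t_0\le t<t_1}e^{-M/\eta_t}. \tag{5.5}$$

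We take $M=3C_0$ for Theorem 2.6. For Theorem 3.1 we take $a\ge3C_0$ and $M=2a$.

By Lemma 5.5, the function $F(W)=\operatorname{dist}(W,\mathcal M)^2$ satisfies

$$\mathbb EF^+\le(1-c\eta_t)F+C\eta_t^2\qquad\text{on }\mathcal B. \tag{5.6}$$

Finally, put $\mathcal G_\eta=\{|W|\le R,\ \mu(W)\ge e^{-1/\eta}\}$.

**Proof of Theorem 2.6(a).** Run SGD from $\pi_\eta$. Let $T_0=\lceil C_0/\eta\rceil$ and $T_1=\lfloor e^{M/\eta}/4\rfloor$. Let $\mathcal E_t$ be the event that $W_t\in\mathcal G_\eta\setminus\mathcal B$, that SGD enters $\mathcal B'$ within $T_0$ steps, and that it then stays in $\mathcal B$ for $T_1$ steps. By (2.3) and (5.5),

$$\mathbb P(\mathcal E_t)\ge\tfrac12e^{-C_0/\eta}\,\pi_\eta(\mathcal G_\eta\setminus\mathcal B).$$

On $\mathcal E_t$, the chain is in $\mathcal B$ throughout $[t+T_0,t+T_1]$. So at most $T_0+1$ of any $T_1$ consecutive events $\mathcal E_t$ can occur. By stationarity, $\mathbb P(\mathcal E_t)\le(T_0+1)/T_1$. Thus

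$$\pi_\eta(\mathcal G_\eta\setminus\mathcal B)\le C\eta^{-1}e^{-2C_0/\eta}.$$

Lemma 5.1 and Theorem 2.3 give $\mathbb E_{\pi_\eta}\Phi\le C\eta$ and $\pi_\eta(\mu<e^{-1/\eta})=O(\eta^{-3}e^{-1/(8\eta)})$. Together these yield, for small $\eta$,

$$\mathbb E_{\pi_\eta}\big[1+|W|^2;\ W\notin\mathcal B\big]\le C\eta.$$

Outside $\mathcal B$ we have $F^+-F\le C\eta(1+|W|^2)$. Stationarity and (5.6) now give $c\eta\,\mathbb E_{\pi_\eta}[F;\mathcal B]\le C\eta^2$. Hence $\mathbb E_{\pi_\eta}F\le C\eta$.

Finally, $L-\min L\le CF$. This follows from Lemma 5.5 inside $\mathcal B$, and from the quadratic growth of $L$ outside. □

**Entering the basin.** We treat two situations together:

- the step is a constant $\eta\to0$, and $T=\lceil e^{2C_0/\eta}\rceil$;
- the schedule is (3.1), $T\to\infty$, and $\eta=\eta_T$.

In both, eventually $T\ge e^{2C_0/\eta}$ and the steps during $[T,3T]$ lie in $[\eta/2,\eta]$. By Lemma 5.1(a), $\mathbb E\Phi_t\to0$ uniformly for $t\ge T$. Together with Lemma 5.1(b), this shows that the expected fraction of times in $[T,2T)$ spent outside $\mathcal G_\eta$ tends to zero.

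Start a trial of length $\lceil C_0/\eta\rceil$ whenever SGD is in $\mathcal G_\eta$ during $[T,2T)$ and no trial is running. With probability tending to one, there are at least $cT\eta$ trials. By (2.3), each enters $\mathcal B'$ with conditional probability at least $e^{-C_0/\eta}$. Since $T\eta\,e^{-C_0/\eta}\to\infty$,

$$\mathbb P\big(W_t\in\mathcal B'\text{ for some }t\in[T,3T]\big)\to1. \tag{5.7}$$

**Proof of Theorem 2.6(b).** Take $t_\eta=4T$. By (5.7) and (5.5), with probability tending to one SGD stays in one ball throughout $[3T,4T]$. By (5.6), the expectation of $F(W_{4T})$ restricted to this event is at most $C(1-c\eta)^T+C\eta$, which tends to zero. □

**Proof of Theorem 3.1.** By (5.7), SGD visits $\mathcal B'$ infinitely often almost surely. For large $t$ we have $e^{-M/\eta_t}=(t+2)^{-2}$. So (5.5) shows that, at each late visit, SGD has conditional probability at least $1/2$ of never leaving its ball. By Lévy's zero–one law, it eventually stays in one ball almost surely. Let $W_\infty$ be the point of $\mathcal M$ in that ball.

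Fix a time $t_1$ and a ball, and apply (5.6) on the event that SGD has stayed in this ball since $t_1$. Since $\eta_t\to0$ and $\sum\eta_t=\infty$, the restricted expectation of $F_t=F(W_t)$ tends to zero. Letting $t_1\to\infty$ gives $W_t\to W_\infty$ in probability.

Inside $\mathcal B$, (5.6) also gives

$$cF_t\le\frac{F_t-F_{t+1}}{\eta_t}+C\eta_t+\xi_t,$$

where the $\xi_t$ are bounded martingale differences, set to zero outside $\mathcal B$. Summation by parts bounds the sum of the first terms by $O(1/\eta_T)=O(\log T)$. The strong law for martingales then gives $\frac1T\sum_{t<T}F_t\to0$ almost surely. By Jensen's inequality, the averaged iterates converge to $W_\infty$.

If $\mathbb E[y\mid z]=f_*(z)$, then $L-L_0$ is constant, so $\mathcal M=\mathcal T$. □
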